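\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\nm}{\mathrel{|\!\!\sim}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\true}{\mathbf{true}}
\newcommand{\false}{\mathbf{false}}
\newcommand{\lt}{\vartriangleleft}
\newcommand{\nlt}{\ntriangleleft}

\title{When does a conditional knowledge base have a rational closure?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lehmann and Magidor defined the rational closure of a conditional knowledge base as its least rational extension in a certain preference order. They proved that admissible knowledge bases have a rational closure and that some knowledge bases have none. This paper gives a necessary and sufficient condition. Call a formula a \emph{defect} if the preferential closure of the knowledge base violates Rational Monotonicity at that antecedent. The rational closure exists exactly when there is no infinite sequence of defects, each preferentially entailed to be more normal than the one before. In that case it is given by a transfinite construction that extends the usual ranking. Otherwise, some two rational extensions have no common lower bound. For knowledge bases that leave some variable unused, admissibility turns out to be necessary. For recursively enumerable knowledge bases, existence of the closure is $\Pi^1_1$-complete. The language is propositional, and the characterization holds for languages and knowledge bases of any cardinality.
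\end{abstract}

\section{Introduction}

\subsection{Background}

A conditional knowledge base $\bK$ is a set of assertions $\alpha\nm\beta$, read ``if $\alpha$, then normally $\beta$''. Closing $\bK$ under the rules of Kraus, Lehmann and Magidor~\cite{KLM} gives its preferential closure $\bK^p$. This relation usually violates Rational Monotonicity, and the violations can be repaired in many ways. Lehmann and Magidor~\cite{LM} compared the repairs by means of a preference order $\prec$ on rational relations. When one rational extension of $\bK$ is preferable to all others, it is called the rational closure of $\bK$.

The central theorem of~\cite{LM}, in its Section~5.6, says that the rational closure exists if $\bK$ is \emph{admissible}, that is, if every consistent formula receives an ordinal rank. It also describes the closure in terms of these ranks. All finite knowledge bases are admissible. The condition is not necessary: a rational relation is its own rational closure, admissible or not. Nor can it be dropped, since Section~5.4 of~\cite{LM} exhibits a knowledge base whose symmetries prevent it from having a closure. These results do not say where the boundary lies.

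Much has since been learned about the closure of finite knowledge bases. Pearl~\cite{Pearl} recast the construction as System~Z, and Eiter and Lukasiewicz~\cite{EL} determined its complexity. Booth and Paris~\cite{BP} proved existence, over finite languages, for satisfiable knowledge bases that also contain negated assertions. Giordano, Gliozzi, Olivetti and Pozzato~\cite{GGOP} gave a minimal model semantics and carried it over to description logics. For infinite propositional knowledge bases we know of no existence theorem stronger than the original one.

We find the exact boundary. Write $\alpha\lt\beta$ if $\bK^p$ contains $\alpha\vee\beta\nm\neg\beta$. Admissibility will be seen to mean that there is no infinite $\lt$-descending sequence of consistent formulas. Call $\varphi$ a \emph{defect} if $\bK^p$ violates an instance of Rational Monotonicity with antecedent $\varphi$. Our main result, Theorem~\ref{th:main}, includes the following.
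\begin{quote}
\emph{A propositional knowledge base has a rational closure if and only if there is no infinite $\lt$-descending sequence of defects.}
\end{quote}
The theorem also describes the closure whenever it exists. Moreover, it shows that the closure exists as soon as every two rational extensions have a common lower bound.

Several of our tools are borrowed. The relation $\lt$ is used in Section~5.3 of~\cite{LM}, and orders of this kind have been studied by Freund~\cite{Freund}, Halpern~\cite{Halpern}, and Friedman and Halpern~\cite{FH}. Our rankings are a linearly ordered version of Spohn's functions~\cite{Spohn}. The grafting of Lemma~\ref{le:graft} is a variant of the stacking of models in Section~5.5 of~\cite{LM}. One of the two kinds of step in our construction is the ranking step of~\cite{LM}. The other kind of step, the criterion, and the proofs of necessity are the contribution of this paper.

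\subsection{Plan of this paper}

Section~\ref{sec:prel} collects the definitions and the known results we use. Section~\ref{sec:nec} shows that a descending sequence of defects rules out a rational closure. Section~\ref{sec:constr} builds the closure when there is no such sequence, and ends with the main theorem. Section~\ref{sec:disc} compares the criterion with admissibility, gives examples, and determines its complexity. The proof of the statement about common lower bounds is in Appendix~\ref{app}. Nothing else depends on it.

\section{Preferential and rational relations}\label{sec:prel}

\subsection{Introduction}

Let $L$ be the propositional language over an arbitrary set of variables. We identify logically equivalent formulas, and we use the axiom of choice freely. The \emph{antecedent} of $\alpha\nm\beta$ is $\alpha$. A set of assertions is a \emph{preferential} relation if it is closed under the rules Reflexivity, Left Logical Equivalence, Right Weakening, And, Or and Cautious Monotonicity of~\cite{KLM}. Such a relation also obeys the rule {\bf S}: from $\alpha\wedge\beta\nm\gamma$ infer $\alpha\nm\beta\to\gamma$. It is \emph{rational} if it satisfies Rational Monotonicity: whenever it contains $\alpha\nm\gamma$ and does not contain $\alpha\nm\neg\beta$, it contains $\alpha\wedge\beta\nm\gamma$.

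A \emph{preferential model} is a strictly partially ordered set of states, each labeled by a world. It is required that every state satisfying a formula $\alpha$ be equal to or above a minimal such state. The model defines the set of those $\alpha\nm\beta$ for which all minimal $\alpha$-states satisfy $\beta$. It is \emph{ranked} if its order is induced by a map into a linear order. We use three known facts.
\begin{enumerate}
\item[(F1)] The preferential relations are those defined by preferential models~\cite{KLM}.
\item[(F2)] The rational relations are those defined by ranked models~\cite[Section~3.6]{LM}.
\item[(F3)] The least preferential relation $\bK^p$ containing $\bK$ is the intersection of the rational relations containing $\bK$~\cite[Section~4.2]{LM}.
\end{enumerate}

Throughout, $\bK$ is a knowledge base and $P=\bK^p$. An \emph{extension} always means a rational relation containing $\bK$, and hence $P$.

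\subsection{Comparing formulas}

Let $Q$ be preferential. A formula $\alpha$ is \emph{$Q$-consistent} if $\alpha\nm\false$ is not in $Q$. We write $\alpha\lt_Q\beta$ if $\alpha\vee\beta\nm\neg\beta$ is in $Q$. When $Q$ is not mentioned, it is $P$.

\begin{lemma}\label{le:order}
Let $Q$ be preferential.
\begin{enumerate}
\item $\alpha\nm\beta$ is in $Q$ iff $\alpha\lt_Q\alpha\wedge\neg\beta$.
\item The relation $\lt_Q$ is transitive, and $\alpha\lt_Q\alpha$ iff $\alpha$ is $Q$-inconsistent. If $\beta$ is $Q$-inconsistent, then $\alpha\lt_Q\beta$ for all $\alpha$. If $\beta$ is $Q$-consistent and $\alpha\lt_Q\beta$, then $\alpha$ is $Q$-consistent.
\item If $\alpha\lt_Q\beta$, $\alpha\models\alpha'$ and $\beta'\models\beta$, then $\alpha'\lt_Q\beta'$.
\item If $\alpha\lt_Q\beta$ and $\alpha'\lt_Q\beta'$, then $\alpha\vee\alpha'\lt_Q\beta\vee\beta'$.
\item If $\alpha\lt_Q\beta$ and $\alpha\vee\beta\vee\gamma\lt_Q\gamma$, then $\alpha\lt_Q\gamma$.
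\end{enumerate}
\end{lemma}

\begin{proof}
In a preferential model defining $Q$, a formula is $Q$-consistent iff some state satisfies it. Also, $\alpha\lt_Q\beta$ iff every $\beta$-state has an $\alpha$-state strictly below it. Each item follows directly from this description.
\end{proof}

By item~1, a preferential relation $Q$ is included in another one, $Q'$, iff $\lt_Q$ is included in $\lt_{Q'}$.

\subsection{Rankings and tails}

\begin{definition}
A \emph{ranking} is a map $r$ from $L$ to a linear order with a largest element $\infty$, such that $r(\false)=\infty$ and $r(\alpha\vee\beta)=\min(r(\alpha),r(\beta))$. It defines the set of those $\alpha\nm\beta$ for which $r(\alpha)<r(\alpha\wedge\neg\beta)$ or $r(\alpha)=\infty$.
\end{definition}

\begin{lemma}\label{le:ranking}
The rational relations are exactly those defined by rankings. If $r$ defines $R$, then $\alpha$ is $R$-consistent iff $r(\alpha)\neq\infty$, and
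\[
\alpha\lt_R\beta\quad\text{iff}\quad r(\alpha)<r(\beta)\ \text{ or }\ r(\beta)=\infty .
\]
\end{lemma}

\begin{proof}
Given a rational relation, take a ranked model for it by (F2). Let $r(\alpha)$ be the least level of an $\alpha$-state, or $\infty$ if there is none.

Conversely, let $r$ be a ranking. Reflexivity, Right Weakening, And and Or follow from the two defining equations. If $\alpha\nm\beta$ holds, or $\alpha\nm\neg\beta$ fails, then $r(\alpha\wedge\beta)=r(\alpha)$. Since $r(\alpha\wedge\beta\wedge\neg\gamma)\geq r(\alpha\wedge\neg\gamma)$, both Cautious and Rational Monotonicity follow. The last claims are read off the definition.
\end{proof}

Rankings of $R,S,T$ will be denoted by $r,s,t$.

\begin{definition}
A \emph{tail} of a rational relation $R$ is a nonempty set $I\subseteq L$ such that $\alpha\in I$ and $r(\alpha)\leq r(\beta)$ imply $\beta\in I$. Two relations \emph{agree outside} $I$ if they contain the same assertions with antecedent not in $I$. The \emph{graft} $R[I]S$ consists of the assertions of $R$ with antecedent outside $I$ and the assertions of $S$ with antecedent in $I$.
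\end{definition}

By Lemma~\ref{le:ranking}, the tails of $R$ do not depend on the choice of $r$. They form a chain under inclusion and contain all $R$-inconsistent formulas. Any intersection of tails of $R$ is a tail of $R$.

\begin{lemma}\label{le:graft}
Let $R$ and $S$ be extensions and $I$ a tail of $R$. Then $R[I]S$ is an extension. If $S$ agrees with $R$ outside $I$, then $I$ is a tail of $S$.
\end{lemma}

\begin{proof}
Send $\alpha$ to $(0,r(\alpha))$ if $\alpha\notin I$, and to $(1,s(\alpha))$ if $\alpha\in I$. With the lexicographic order, this is a ranking that defines $R[I]S$. The graft contains $\bK$ because $R$ and $S$ do.

For the second claim, let $\alpha\notin I$ and $\beta\in I$. Then $\alpha\vee\beta$ is outside $I$, it is $R$-consistent, and $\alpha\lt_R\beta$. The last two facts then hold for $S$ too, so $s(\alpha)<s(\beta)$.
\end{proof}

\subsection{Rational closure}

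The next definition is that of~\cite[Sections~5.3 and~5.4]{LM}.

\begin{definition}
For rational relations $R$ and $S$, $R\prec S$ means that both of the following hold.
\begin{enumerate}
\item[(P1)] Some assertion of $S-R$ has an antecedent $\alpha$ such that $S$ contains every assertion of $R$ whose antecedent $\delta$ satisfies $\delta\lt_R\alpha$.
\item[(P2)] If an assertion of $R-S$ has antecedent $\delta$, then some assertion of $S-R$ has an antecedent $\rho$ with $\rho\lt_S\delta$.
\end{enumerate}
An extension $R$ is the \emph{rational closure} of $\bK$ if $R\prec S$ for every other extension $S$.
\end{definition}

A formula $\alpha$ as in (P1) will be called a \emph{witness} for $R\prec S$. It is necessarily $R$-consistent. The relation $\prec$ is asymmetric, since (P1) for $R\prec S$ contradicts (P2) for $S\prec R$. We write $R\preceq S$ if $R\prec S$ or $R=S$. Note that $R\subseteq S$ implies $R\preceq S$.

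\section{An obstruction to rational closure}\label{sec:nec}

\subsection{Introduction}

Every extension must add something to $P$ near each defect. We shall show that the rational closure cannot make additions all along a descending sequence.

\begin{definition}
A formula $\varphi$ is a \emph{defect} of $\bK$ if there are $\beta$ and $\gamma$ such that $P$ contains $\varphi\nm\gamma$ but contains neither $\varphi\nm\neg\beta$ nor $\varphi\wedge\beta\nm\gamma$. A sequence $(\varphi_n)_{n<\omega}$ is \emph{descending} if $\varphi_{n+1}\lt\varphi_n$ for all $n$.
\end{definition}

Defects are consistent, and $P$ is rational iff there are none.

\subsection{Omitting infinitely many assertions}

By (F3), any single assertion outside $P$ is omitted by some extension. Two such assertions need not be omitted together, as any defect shows. Along a descending sequence, however, infinitely many can be.

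\begin{lemma}\label{le:omit}
Let $A_n$, $n<\omega$, be assertions outside $P$ whose antecedents $\chi_n$ form a descending sequence. Some extension contains none of the $A_n$.
\end{lemma}

\begin{proof}
We first build extensions $S_n$ omitting $A_0,\dots,A_n$. Fact (F3) provides $S_0$. Given $S_n$, choose an extension $T$ omitting $A_{n+1}$. Then $t(\chi_{n+1})\neq\infty$, so
\[
I=\{\alpha : t(\alpha)>t(\chi_{n+1})\}
\]
is a tail of $T$. It does not contain $\chi_{n+1}$. It contains $\chi_m$ for $m\leq n$, because $\chi_{n+1}\lt\chi_m$ and $P\subseteq T$. So we may take $S_{n+1}=T[I]S_n$.

Fix a nonprincipal ultrafilter on $\omega$. Let $S$ consist of the assertions that belong to $S_n$ for almost all $n$. Each instance of a rule, Rational Monotonicity included, is a Boolean condition on the membership of at most three assertions. It holds for every $S_n$, and therefore for $S$. Thus $S$ is an extension, and it omits every $A_n$.
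\end{proof}

\begin{lemma}\label{le:additions}
If $R$ is the rational closure of $\bK$, there is no descending sequence of antecedents of assertions of $R-P$.
\end{lemma}

\begin{proof}
Suppose the assertions $A_n\in R-P$ have descending antecedents $\chi_n$. Let $S$ be given by Lemma~\ref{le:omit}, and put
\[
I=\{\alpha : r(\alpha)\geq r(\chi_n)\text{ for some }n\},\qquad U=R[I]S .
\]
The extension $U$ omits every $A_n$. Hence $U\neq R$, and so $R\prec U$. Let $\alpha$ be a witness. Since $R$ and $U$ agree outside $I$, we have $r(\alpha)\geq r(\chi_n)$ for some $n$. From $\chi_{n+1}\lt_R\chi_n$ we get $\chi_{n+1}\lt_R\alpha$. Then (P1) puts $A_{n+1}$ in $U$, a contradiction.
\end{proof}

\subsection{Descending sequences of defects}

Repairing a defect $\varphi$ may add an assertion with antecedent $\varphi\wedge\beta$, and such antecedents need not descend when the defects do. The next proof replaces them by antecedents that do.

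\begin{lemma}\label{le:defects}
Let $R$ be an extension and $(\varphi_n)$ a descending sequence of defects. There is a descending sequence of antecedents of assertions of $R-P$, each term of which lies $\lt$-between two of the $\varphi_n$.
\end{lemma}

\begin{proof}
Let $\beta_n,\gamma_n$ show that $\varphi_n$ is a defect. For $n\geq2$ put
\[
\nu_n=\varphi_n\wedge\beta_n,\qquad
\eta_n=(\varphi_n\wedge\neg\gamma_n)\vee\varphi_{n-1}.
\]
By Lemma~\ref{le:order}, $\varphi_n\lt\eta_n$ and $\varphi_n\nlt\nu_n$. Also $\nu_n\nlt\eta_n$. Otherwise $\nu_n\lt\nu_n\wedge\neg\gamma_n$, and $P$ would contain $\nu_n\nm\gamma_n$.

Since $\varphi_n\lt_R\eta_n$, comparing $r(\nu_n)$ with $r(\varphi_n)$ shows that $\varphi_n\lt_R\nu_n$ or $\nu_n\lt_R\eta_n$. So $R-P$ contains an assertion whose antecedent $\chi_n$ is $\varphi_n$ or $\nu_n\vee\eta_n$. In both cases $\chi_n$ implies $\varphi_n\vee\varphi_{n-1}$ and is implied by one of $\varphi_n,\varphi_{n-1}$. Lemma~\ref{le:order} gives
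\[
\varphi_{n+1}\lt\chi_n\lt\varphi_{n-2}.
\]
Therefore $\chi_{n+3}\lt\chi_n$, and $\chi_2,\chi_5,\chi_8,\dots$ is the required sequence.
\end{proof}

\section{Constructing the rational closure}\label{sec:constr}

\subsection{Introduction}

The ranks of~\cite{LM} are obtained, in effect, by removing $\lt$-minimal formulas again and again (see Section~\ref{subsec:adm}). That process stops when no minimal formula is left. We continue at such a point by removing, in one step, an initial part on which $P$ is already rational. After that, minimal formulas may appear again.

\subsection{Minimal and regular formulas}

\begin{lemma}\label{le:inherit}
If $\varphi$ is not a defect and $\varphi\nm\neg\psi$ is not in $P$, then $\varphi\wedge\psi$ is not a defect.
\end{lemma}

\begin{proof}
Suppose $P$ contains $\varphi\wedge\psi\nm\gamma$ but not $\varphi\wedge\psi\nm\neg\beta$. Then $P$ does not contain $\varphi\nm\neg(\psi\wedge\beta)$. Otherwise Rational Monotonicity at $\varphi$ would give $\varphi\wedge\psi\nm\neg(\psi\wedge\beta)$, and hence $\varphi\wedge\psi\nm\neg\beta$. By {\bf S}, $P$ contains $\varphi\nm\psi\to\gamma$. Rational Monotonicity at $\varphi$ now gives $\varphi\wedge\psi\wedge\beta\nm\psi\to\gamma$, and hence $\varphi\wedge\psi\wedge\beta\nm\gamma$.
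\end{proof}

\begin{definition}
A set $I\subseteq L$ is an \emph{upper ideal} if
\begin{enumerate}
\item it contains all inconsistent formulas,
\item $\alpha\vee\beta\in I$ iff both $\alpha$ and $\beta$ are in $I$, and
\item $\alpha\in I$ and $\alpha\lt\beta$ imply $\beta\in I$.
\end{enumerate}
A member $\alpha$ of a set $I\subseteq L$ is \emph{minimal} in $I$ if there is no $\beta\in I$ with $\beta\lt\alpha$. It is \emph{regular} in $I$ if it is consistent and no formula $\alpha\vee\beta$ with $\beta\in I$ is a defect.
\end{definition}

Minimal formulas are consistent, since $\alpha\lt\alpha$ for inconsistent $\alpha$.

\begin{lemma}\label{le:regular}
Let $I$ be an upper ideal, $M$ the set of its minimal formulas and $B$ the set of its regular formulas.
\begin{enumerate}
\item If $\alpha\in B$ and $\beta\in I-B$, then $\alpha\lt\beta$.
\item If $\alpha,\beta,\gamma\in B$ and $\alpha\lt\beta$, then $\alpha\lt\gamma$ or $\gamma\lt\beta$.
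\item Both $I-M$ and $I-B$ are upper ideals.
\end{enumerate}
\end{lemma}

\begin{proof}
For item~1, let $\alpha\in B$, $\beta\in I$ and $\alpha\nlt\beta$. We show that $\beta$ is regular. It is consistent by Lemma~\ref{le:order}. Let $\varepsilon\in I$, $\psi=\beta\vee\varepsilon$ and $\varphi=\alpha\vee\psi$. Then $\varphi$ is not a defect. Also $\alpha\nlt\psi$, which says that $\varphi\nm\neg\psi$ is not in $P$. By Lemma~\ref{le:inherit}, $\psi=\varphi\wedge\psi$ is not a defect.

For item~2, let $\varphi=\alpha\vee\beta\vee\gamma$. It is not a defect, and $P$ contains $\varphi\nm\neg\beta$. If $\alpha\nlt\gamma$, then $\varphi\nlt\gamma$ by Lemma~\ref{le:order}(5), so $\varphi\nm\neg(\beta\vee\gamma)$ is not in $P$. Rational Monotonicity at $\varphi$ puts $\beta\vee\gamma\nm\neg\beta$ in $P$. That is, $\gamma\lt\beta$.

For item~3, the claim about $I-M$ follows from Lemma~\ref{le:order}. Consider $I-B$. It contains the inconsistent formulas. Let $\beta,\gamma\in I$. If one of them is regular, so is $\beta\vee\gamma$, by definition. If neither is regular but $\beta\vee\gamma$ is, then item~1 gives $\beta\vee\gamma\lt\beta\vee\gamma$, which contradicts consistency. Finally, $\beta\lt\alpha$ is impossible for $\beta\in I-B$ and $\alpha\in B$, since item~1 would give $\alpha\lt\alpha$.
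\end{proof}

\subsection{The grade of a formula}

\begin{definition}\label{def:grade}
Put $I_0=L$ and $I_{\tau+1}=I_\tau-B_\tau$, and take intersections at limit ordinals. Here $B_\tau$ is the set of minimal formulas of $I_\tau$, if there are any. We then say that $\tau$ is of the \emph{first kind}. Otherwise $B_\tau$ is the set of regular formulas of $I_\tau$, and $\tau$ is of the \emph{second kind}.

The members of $B_\tau$ have \emph{grade} $g(\alpha)=\tau$. The sequence $I_\tau$ is eventually constant, with value $I_\infty$. The members of $I_\infty$ have no grade, and for them we put $g(\alpha)=\infty$, a value above all ordinals.
\end{definition}

By Lemma~\ref{le:regular}, all $I_\tau$ are upper ideals. So $g(\alpha\vee\beta)=\min(g(\alpha),g(\beta))$, and $\alpha\lt\beta$ implies $g(\alpha)\leq g(\beta)$. The set $I_\infty$ has neither minimal nor regular formulas.

\begin{lemma}\label{le:residue}
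If $\alpha\in I_\infty$ is consistent, then $I_\infty$ contains a descending sequence of defects $\varphi_n$ with $\varphi_0\lt\alpha$.
\end{lemma}

\begin{proof}
As $\alpha$ is not minimal, there is $\alpha'\lt\alpha$ in $I_\infty$. This $\alpha'$ is consistent and not regular. So some $\varphi_0=\alpha'\vee\beta$ in $I_\infty$ is a defect. Then $\varphi_0\lt\alpha$ and $\varphi_0$ is consistent, and we may repeat the argument with $\varphi_0$ in place of $\alpha$.
\end{proof}

\begin{lemma}\label{le:G}
There is an extension $G$ such that
\[
\alpha\lt_G\beta\quad\text{iff}\quad
\alpha\lt\beta\ \text{ or }\ g(\alpha)<g(\beta)\ \text{ or }\ g(\beta)=\infty .
\]
Every $I_\tau$ is a tail of $G$.
\end{lemma}

\begin{proof}
For each $\tau$ there is a map $h_\tau$ from $B_\tau$ to a linear order such that, on $B_\tau$, $\alpha\lt\beta$ iff $h_\tau(\alpha)<h_\tau(\beta)$. For $\tau$ of the first kind, take a constant map. For $\tau$ of the second kind, $\lt$ is a strict partial order on $B_\tau$. By Lemma~\ref{le:regular}(2), incomparability is an equivalence relation on $B_\tau$ whose classes are linearly ordered by $\lt$. Take the quotient map.

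Put $r(\alpha)=(\tau,h_\tau(\alpha))$ for $\alpha\in B_\tau$, with the lexicographic order, and $r(\alpha)=\infty$ on $I_\infty$. If $\beta$ has a grade, then $r(\alpha)<r(\beta)$ iff $\alpha\lt\beta$ or $g(\alpha)<g(\beta)$.

We check that $r$ is a ranking. Let $r(\alpha)\leq r(\beta)$. If $\alpha\in I_\infty$, then $\alpha\vee\beta\in I_\infty$. If $\alpha\in B_\tau$, then $\alpha\vee\beta\in B_\tau$. Now $\alpha\lt\alpha\vee\beta$ would give $\alpha\lt\alpha$. And $\alpha\vee\beta\lt\alpha$ means $\beta\lt\alpha$, which would give $r(\beta)<r(\alpha)$. Thus $r(\alpha\vee\beta)=r(\alpha)$ in all cases.

Let $G$ be the relation defined by $r$. The displayed equivalence follows from Lemma~\ref{le:ranking}, and it shows that $P\subseteq G$. The claim about tails is clear from the definition of $r$.
\end{proof}

\subsection{Comparing extensions}

\begin{lemma}\label{le:compare}
Let $R$ and $S$ be extensions, let $J\subseteq I$ be tails of $R$, and put $B=I-J$. Suppose that $R$ and $S$ agree outside $I$ but do not agree outside $J$. Then $R\prec S$ in each of the following cases.
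\begin{enumerate}
\item[(a)] $B$ is the set of minimal formulas of $I$, and $r$ is constant on $B$.
\item[(b)] Every assertion of $R$ with antecedent in $B$ is in $P$.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider case (a). The value of $r$ on $B$ is its least value on $I$, and is not $\infty$. So $\beta\lt_R\alpha$ never holds for $\beta\in I$ and $\alpha\in B$. This has two consequences.
\begin{enumerate}
\item[(i)] If $\alpha\in B$, $\beta\in I$ and $\beta\lt_S\alpha$, then $\alpha\vee\beta\nm\neg\alpha$ is in $S-R$ and has its antecedent in $B$.
\item[(ii)] If $\delta\nm\varepsilon$ is in $R-S$, then $\beta\lt_S\delta$ for some $\beta\in I$.
\end{enumerate}
The first is immediate. For the second, note that $\delta\in I$ and $\delta\lt_R\delta\wedge\neg\varepsilon$. So $\delta\wedge\neg\varepsilon$ is in $I-B$, and there is $\beta\in I$ with $\beta\lt\delta\wedge\neg\varepsilon$. Since $S$ omits $\delta\nm\varepsilon$, we have $s(\delta)=s(\delta\wedge\neg\varepsilon)$. Hence $\beta\lt_S\delta$.

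Some assertion with antecedent in $B$ belongs to just one of $R$ and $S$. If it belongs to $R$, then (ii) and (i) yield one that belongs just to $S$. So there is $\alpha\nm\eta$ in $S-R$ with $\alpha\in B$. Every $\delta\lt_R\alpha$ is outside $I$, so (P1) holds.

For (P2), put $\alpha'=\alpha\wedge\neg\eta$. Then $\alpha\lt_S\alpha'$, and $\alpha'\in B$ because $r(\alpha')=r(\alpha)$. Given an assertion of $R-S$ with antecedent $\delta$, take $\beta$ as in (ii). We have $\alpha\vee\beta\lt_S\alpha'$, so (i) yields an assertion of $S-R$ with antecedent $\alpha'\vee\alpha\vee\beta=\alpha\vee\beta$. As $\alpha\vee\beta\lt_S\delta$, (P2) holds.

Now consider case (b). Every assertion of $R$ with antecedent outside $J$ is in $S$. Therefore some assertion of $S-R$ has an antecedent $\alpha\in B$. Every $\delta\lt_R\alpha$ is outside $J$, so (P1) holds. If an assertion of $R-S$ has antecedent $\delta$, then $\delta\in J$ and so $\alpha\lt_R\delta$. Since $\alpha\vee\delta\notin J$, we get $\alpha\lt_S\delta$. This proves (P2).
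\end{proof}

Call an extension \emph{standard} if it agrees with $G$ outside $I_\infty$.

\begin{lemma}\label{le:standard}
If $R$ is a standard extension and $S$ is an extension that is not standard, then $R\prec S$.
\end{lemma}

\begin{proof}
Let $\tau$ be the least grade of an antecedent at which $R$ and $S$ differ. By Lemmas~\ref{le:graft} and~\ref{le:G}, $I_\tau$ and $I_{\tau+1}$ are tails of $R$. We apply Lemma~\ref{le:compare} to these tails.

If $\tau$ is of the first kind, no two members of $B_\tau$ are related by $\lt_G$. The same is then true of $\lt_R$, and case (a) applies.

If $\tau$ is of the second kind, let $\alpha\nm\beta$ be in $R$, with $\alpha\in B_\tau$. Then $\alpha\lt_G\alpha\wedge\neg\beta$. So either $\alpha\lt\alpha\wedge\neg\beta$, or $\alpha\wedge\neg\beta\in I_{\tau+1}$. By Lemma~\ref{le:regular}(1), the second alternative implies the first. Hence $\alpha\nm\beta$ is in $P$, and case (b) applies.
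\end{proof}

\subsection{The knowledge bases that have a rational closure}

\begin{theorem}\label{th:main}
Let $\bK$ be any conditional knowledge base in any propositional language. The following are equivalent.
\begin{enumerate}
\item $\bK$ has a rational closure.
\item $\bK$ has a rational extension $R$ for which there is no descending sequence of antecedents of assertions of $R-\bK^p$.
\item There is no descending sequence of defects of $\bK$.
\item Every $\bK^p$-consistent formula has a grade.
\item For any two rational extensions $R,S$ of $\bK$, there is a rational extension $T$ of $\bK$ with $T\preceq R$ and $T\preceq S$.
\end{enumerate}
When these conditions hold, the rational closure of $\bK$ is
\[
\bK^p\ \cup\ \{\alpha\nm\beta : g(\alpha)<g(\alpha\wedge\neg\beta)\}.
\]
\end{theorem}

\begin{proof}
Lemma~\ref{le:additions} shows that 1 implies 2. Lemma~\ref{le:defects} shows that 2 implies 3. Lemma~\ref{le:residue} shows that 3 implies 4.

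Assume 4. Then $I_\infty$ is the set of inconsistent formulas, so every assertion with antecedent in $I_\infty$ is in $P$. Hence $G$ is the only standard extension. By Lemma~\ref{le:standard} it is the rational closure, and 1 holds. Moreover, $g(\beta)=\infty$ now implies $\alpha\lt\beta$. So $G$ is the displayed set, by Lemmas~\ref{le:G} and~\ref{le:order}(1).

Clearly 1 implies 5. That 5 implies 4 is proved in Appendix~\ref{app}.
\end{proof}

\section{A discussion of the criterion}\label{sec:disc}

\subsection{Introduction}

We first recover the theorem of Lehmann and Magidor, and show that its hypothesis is necessary when some variable is unused. We then give one example on each side of the boundary. Finally we ask how hard it is to tell the two sides apart.

\subsection{Comparison with admissibility}\label{subsec:adm}

We recall the definitions of~\cite[Section~2.6]{LM}. A formula $\alpha$ is \emph{exceptional} for a knowledge base $C$ if $\true\nm\neg\alpha$ is in $C^p$. Let $C_0=\bK$. Let $C_{\tau+1}$ consist of the assertions of $C_\tau$ whose antecedent is exceptional for $C_\tau$, and take intersections at limits. The \emph{rank} of $\alpha$ is the least $\tau$, if any, such that $\alpha$ is not exceptional for $C_\tau$. The knowledge base is \emph{admissible} if every consistent formula has a rank.

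Let $J_\tau$ be the set of formulas that have no rank smaller than $\tau$. We need two more facts from~\cite[Sections~5.8 and~2.6]{LM}.
\begin{enumerate}
\item[(F4)] $\alpha$ is exceptional for $C$ iff $\neg\alpha$ follows classically from the formulas $\gamma\to\delta$ with $\gamma\nm\delta$ in $C$.
\item[(F5)] An assertion with antecedent in $J_\tau$ is in $\bK^p$ iff it is in $C_\tau^p$.
\end{enumerate}

\begin{lemma}\label{le:adm}
$\bK$ is admissible iff there is no descending sequence of consistent formulas. In that case grades and ranks coincide.
\end{lemma}

\begin{proof}
The set $J_\tau$ contains the antecedents of $C_\tau$. By (F4) it is closed under finite disjunctions, including the empty one. We claim that $J_\tau-J_{\tau+1}$ is the set of minimal formulas of $J_\tau$.

Let $\alpha\in J_\tau$. If $\alpha$ is exceptional for $C_\tau$, then by (F4) and compactness it implies a finite disjunction $\bigvee_i(\gamma_i\wedge\neg\delta_i)$ with each $\gamma_i\nm\delta_i$ in $C_\tau$. Then $\bigvee_i\gamma_i\lt\alpha$, and $\alpha$ is not minimal. Conversely, let $\beta\lt\alpha$ with $\beta\in J_\tau$. By (F5), $C_\tau^p$ contains $\alpha\vee\beta\nm\neg\alpha$. By Lemma~\ref{le:order}(3) it contains $\true\nm\neg\alpha$. The claim is proved.

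It follows that if $\beta$ has a rank and $\alpha\lt\beta$, then $\alpha$ has a smaller rank. So admissibility excludes descending sequences of consistent formulas. It also follows that the set of formulas without rank has no minimal member. A consistent formula without rank therefore starts such a sequence.

Finally, let $\bK$ be admissible. By the claim, $I_\tau=J_\tau$ up to and including the first ordinal of the second kind. At that stage only inconsistent formulas remain, and both sequences stop.
\end{proof}

Since defects are consistent, an admissible knowledge base satisfies condition~3 of Theorem~\ref{th:main}. The closure given there is then the relation defined by the rank function. This is the theorem of~\cite[Section~5.6]{LM}. We can now prove a converse.

\begin{corollary}\label{co:fresh}
Suppose some variable $q$ of $L$ does not occur in $\bK$. Then $\bK$ has a rational closure iff it is admissible.
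\end{corollary}

\begin{proof}
Suppose $\bK$ is not admissible, and let $(\alpha_n)$ be a descending sequence of consistent formulas. Substituting $\neg q$ for $q$ preserves $\bK$, and hence $P$. So the formulas $\varphi_n=\alpha_n\vee\alpha_n[\neg q/q]$ are consistent and descending, and they can be written without $q$. The formulas $\psi_n=\varphi_n\vee\varphi_{n+1}$ are descending too. We show that each $\psi_n$ is a defect.

The relation $P$ contains $\psi_n\nm\neg\varphi_n$. Put $\beta=q\vee\varphi_n$. By (F3), some extension has a ranking $s$ with $s(\varphi_n)\neq\infty$. The maps $s_1(\alpha)=s(\alpha[\true/q])$ and $s_0(\alpha)=s(\alpha[\false/q])$ are rankings, and both define extensions. We have
\[
s_1(\psi_n\wedge\beta)=s_1(\psi_n)\neq\infty,\qquad
s_0(\psi_n\wedge\beta\wedge\varphi_n)=s_0(\psi_n\wedge\beta)\neq\infty .
\]
So $P$ contains neither $\psi_n\nm\neg\beta$ nor $\psi_n\wedge\beta\nm\neg\varphi_n$. By Theorem~\ref{th:main}, there is no rational closure.
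\end{proof}

\subsection{Examples}

Let $(X,\sqsubset)$ be a strict partial order, and let the variables of $L$ be the $p_x$, $x\in X$. Consider the structure whose states are the elements of $X$ and a new least element $o$. At $o$ no variable is true, and at $x$ only $p_x$ is true. A formula false at $o$ is true at only finitely many states, so this is a preferential model. Let $\bK_X$ be the relation it defines. Then $\bK_X^p=\bK_X$.

Let $A$ be the set of states satisfying $\varphi$. We claim that $\varphi$ is a defect iff $A$ has a minimal element $v$ and a non-minimal element $y$ such that $v$ is not below $y$. Given such $v$ and $y$, both are in $X$, and we take $\beta=p_v\vee p_y$ and $\gamma=\neg p_y$. If there are none, consider a subset of $A$ that contains a minimal element of $A$. All its minimal elements are minimal in $A$, so Rational Monotonicity holds at $\varphi$.

\begin{example}
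Let $X$ consist of a chain $\cdots\sqsubset a_2\sqsubset a_1\sqsubset a_0$ and three elements $u,v,y$ above it, the only relation among these three being $u\sqsubset y$. The $p_{a_n}$ are consistent and descending, so $\bK_X$ is not admissible. The defects are the formulas true at exactly $u$, $v$ and $y$. So $\bK_X$ is not rational. No two defects are related by $\lt$, so the rational closure exists.

The formulas true at $o$ have grade $0$. Stage $1$ is of the second kind, and removes the remaining formulas true at some $a_n$. Of the rest, those true at $u$ or $v$ have grade $2$, and those true only at $y$ have grade $3$. The closure thus contains $p_v\vee p_y\nm\neg p_y$, which is not preferentially entailed.
\end{example}

\begin{example}
Let $X$ consist of elements $u_n,v_n,y_n$ for $n<\omega$. Put $u_n\sqsubset y_n$, and put every element below all elements of smaller index. The formulas $p_{u_n}\vee p_{v_n}\vee p_{y_n}$ form a descending sequence of defects, so $\bK_X$ has no rational closure. This order has no nontrivial automorphism, so no nontrivial renaming of variables preserves $\bK_X$. The symmetry argument of~\cite[Section~5.4]{LM} could therefore not detect the failure.
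\end{example}

\subsection{The complexity of existence}

\begin{corollary}
Over a recursive language with infinitely many variables, the set of indices of recursively enumerable knowledge bases that have a rational closure is $\Pi^1_1$-complete.
\end{corollary}

\begin{proof}
The relation $P$ is recursively enumerable, uniformly in an index of $\bK$. So $\lt$ and the set of defects are uniformly arithmetical, and condition~3 of Theorem~\ref{th:main} is $\Pi^1_1$.

For hardness we reduce from well-foundedness of recursive trees $Y\subseteq\omega^{<\omega}$, a standard $\Pi^1_1$-complete problem~\cite{Rogers}. Name the variables $q$ and $p_x$, $x\in\omega^{<\omega}$. Let $\bK(Y)$ consist of the assertions $p_x\vee p_y\nm\neg p_x$ for $y$ a child of $x$ in $Y$.

Suppose $Y$ is well-founded. Take one state for each $x\in Y$, satisfying only the variable $p_x$, and place it at the ordinal rank of $x$ in $Y$. Above all these, place one level containing all worlds. This is a ranked model of $\bK(Y)$. It gives each satisfiable formula an ordinal level, and these levels decrease strictly along $\lt$. So every satisfiable formula is consistent, and $\bK(Y)$ is admissible by Lemma~\ref{le:adm}.

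For arbitrary $Y$, a derivation from $\bK(Y)$ uses only $\bK(Y')$ for some finite subtree $Y'$. So every $p_x$ is consistent. An infinite branch of $Y$ thus gives a descending sequence of consistent formulas. By Corollary~\ref{co:fresh}, $\bK(Y)$ has a rational closure iff $Y$ is well-founded.
\end{proof}

\section{Conclusion}

Infinite descent among formulas does not by itself prevent a propositional knowledge base from having a rational closure. What prevents it is infinite descent among the formulas at which Rational Monotonicity fails. In every other case the closure is obtained by adding one kind of step to the ranking procedure. We have not determined whether a knowledge base without a rational closure must still have $\prec$-minimal extensions, and we have not treated first-order languages.

\appendix

\section{Lemmas on common lower bounds}\label{app}

We prove that condition~5 of Theorem~\ref{th:main} implies condition~4. Assume condition~5, and suppose that $I=I_\infty$ contains a consistent formula $\alpha_0$. We shall reach a contradiction.

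By (F3), $\alpha_0$ is $S$-consistent for some extension $S$. The graft $G[I]S$ is standard. The intersection of a chain of extensions is an extension, since on any three assertions it coincides with some member of the chain. By Zorn's lemma there is an extension $R\subseteq G[I]S$ that is minimal under inclusion. We keep this $R$ for the rest of the appendix. The formula $\alpha_0$ is $R$-consistent.

By Lemma~\ref{le:standard} and asymmetry, an extension that is $\preceq$ a standard one is standard. So $R$ is standard, and so is every extension $T\preceq R$.

Call a tail $D$ of $R$ \emph{open} if it contains an $R$-consistent formula and has no minimal formula. Call it \emph{fixed} if every extension $T\preceq R$ agrees with $R$ outside $D$. Thus $I$ is an open and fixed tail of $R$.

\begin{lemma}\label{le:open}
Let $D$ be an open tail of $R$.
\begin{enumerate}
\item If an extension $T\preceq R$ agrees with $R$ outside $D$, then it agrees with $R$ outside some tail $D'\subsetneq D$ of $R$.
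\item If $D$ is fixed, then for every extension $S$ there is a tail $E\subsetneq D$ of $R$ such that $S$ contains all assertions of $R$ with antecedent in $D-E$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose an extension $T$ agrees with $R$ outside $D$, and $\alpha\in D$ is $T$-consistent. Put $T_\alpha=\{\beta:t(\beta)\geq t(\alpha)\}$. Since $D$ is a tail of $T$ and $\alpha$ is not minimal in $D$, the tail $T_\alpha$ of $T$ is properly included in $D$. Its complement consists of the formulas $\delta\lt_T\alpha$.

For item~1, if $T=R$, take $D'=T_\alpha$ for any $R$-consistent $\alpha\in D$. Otherwise let $\alpha$ be a witness for $T\prec R$. It is $T$-consistent and lies in $D$. By (P1), the extension $T[T_\alpha]R$ is included in $R$, so it equals $R$. Thus $T$ and $R$ agree outside $T_\alpha$, which is a tail of $R$ by Lemma~\ref{le:graft}.

For item~2, let $U=R[D]S$, and choose an extension $T$ with $T\preceq R$ and $T\preceq U$. Let $D'$ be given by item~1. If $T=U$, take $E=D'$. Otherwise let $\alpha$ be a witness for $T\prec U$. It is $T$-consistent and lies in $D$. Let $E$ be the larger of the two tails $D'$ and $T_\alpha$ of $T$. Then $E\subsetneq D$, and $E$ is a tail of $R$ by Lemma~\ref{le:graft}. An assertion of $R$ with antecedent in $D-E$ is in $T$. By (P1) it is in $U$, and so it is in $S$.
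\end{proof}

\begin{lemma}\label{le:tight}
There is a tail $E\subsetneq I$ of $R$ with the following property: if $\alpha\in I-E$ and $r(\alpha)<r(\beta)$, then $r(\delta)\geq r(\alpha)$ for some $\delta\lt\beta$.
\end{lemma}

\begin{proof}
Let $\Omega$ be the range of $r$, and put
\[
s(\alpha)=\{a\in\Omega : a\leq r(\delta)\text{ for some }\delta\lt\alpha\}.
\]
These are initial segments of $\Omega$, which we order by inclusion. By Lemma~\ref{le:order}, $s(\false)=\Omega$ and $s(\alpha\vee\beta)=s(\alpha)\cap s(\beta)$. So $s$ is a ranking. If $\delta\lt\alpha$, then either $r(\delta)=\infty$ and $s(\alpha)=\Omega$, or $r(\delta)\in s(\alpha)-s(\delta)$. So $s$ defines an extension $S$.

Take $E$ from Lemma~\ref{le:open}(2), with $D=I$. Let $\alpha\in I-E$ and $r(\alpha)<r(\beta)$. Then $\alpha\vee\beta\in I-E$, so $\alpha\lt_S\beta$. Since $r(\alpha)\notin s(\alpha)$, this means $s(\alpha)\subsetneq s(\beta)$. We have shown:
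\begin{enumerate}
\item[(i)] If $\alpha\in I-E$ and $r(\alpha)<r(\beta)$, there is $\delta\lt\beta$ such that $r(\delta)>r(\varepsilon)$ for all $\varepsilon\lt\alpha$.
\end{enumerate}
The minimality of $R$ gives a second fact:
\begin{enumerate}
\item[(ii)] If $a<b<\infty$ in $\Omega$, there are $\varepsilon\lt\zeta$ with $a\leq r(\varepsilon)<r(\zeta)\leq b$.
\end{enumerate}
Indeed, if there were no such pair, collapsing the interval $[a,b]$ to a point would give an extension properly included in $R$.

Now let $\alpha\in I-E$ and $r(\alpha)<r(\beta)$, and suppose that $r(\delta)<r(\alpha)$ for every $\delta\lt\beta$. Choose $\delta$ as in (i). Since $\alpha$ is not minimal in $I$, we have $\delta\in I$. So every formula with value in $[r(\delta),r(\alpha)]$ is in $I-E$.

By (ii) there are $\varepsilon\lt\zeta$ with values in that interval. By (i), applied to $\zeta$ and $\beta$, there is $\delta'\lt\beta$ with $r(\delta')>r(\varepsilon)$. Hence $r(\delta)<r(\delta')<r(\alpha)$. By (ii) again, there are $\varepsilon'\lt\zeta'$ with values in $[r(\delta),r(\delta')]$. By (i), applied to $\zeta'$ and $\alpha$, there is $\eta\lt\alpha$ with $r(\eta)>r(\varepsilon')\geq r(\delta)$. This contradicts the choice of $\delta$.
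\end{proof}

We keep $E$ as in Lemma~\ref{le:tight}.

\begin{lemma}\label{le:least}
Let $D$ be a tail of $R$ with $E\subsetneq D\subseteq I$. A formula $\beta\in D$ is minimal in $D$ iff $r(\beta)$ is the least value of $r$ on $D$.
\end{lemma}

\begin{proof}
A least value of $r$ on $D$ is not $\infty$, so a formula with that value is minimal. If $r(\beta)$ is not least, there is $\alpha\in D-E$ with $r(\alpha)<r(\beta)$. Lemma~\ref{le:tight} then gives $\delta\lt\beta$ in $D$.
\end{proof}

\begin{lemma}\label{le:fixed}
The tail $E$ is fixed.
\end{lemma}

\begin{proof}
Let $T\preceq R$ be an extension. Let $D$ be the intersection of the tails of $R$ that include $E$ and outside which $T$ and $R$ agree. It is the smallest such tail, and $D\subseteq I$. Suppose $D\neq E$.

If $D$ has no minimal formula, it is open. With $D'$ as in Lemma~\ref{le:open}(1), $D'\cup E$ is a smaller such tail, a contradiction.

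Otherwise let $B$ be the nonempty set of minimal formulas of $D$. By Lemma~\ref{le:least}, $r$ is constant on $B$, and $D-B$ is a tail that includes $E$. So $T$ and $R$ do not agree outside $D-B$. Lemma~\ref{le:compare}(a) gives $R\prec T$, which contradicts $T\preceq R$.
\end{proof}

We can now conclude. Choose $\alpha\in I-E$. It is $R$-consistent, and hence consistent. Lemma~\ref{le:residue} gives a descending sequence of defects in $I$ below $\alpha$, and all its terms lie in $I-E$. By Lemma~\ref{le:defects} there are assertions $A_n\in R-P$ whose antecedents $\chi_n$ are descending and lie in $I-E$. Put
\[
D=\{\beta : r(\beta)\geq r(\chi_n)\text{ for some }n\}.
\]
Then $E\subsetneq D\subseteq I$, and $r$ has no least value on $D$. So $D$ is open by Lemma~\ref{le:least}, and fixed by Lemma~\ref{le:fixed}. Any tail of $R$ properly included in $D$ misses some $\chi_n$. By Lemma~\ref{le:open}(2), every extension therefore contains some $A_n$. This contradicts Lemma~\ref{le:omit}, and completes the proof of Theorem~\ref{th:main}. \qed

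\end{document}
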